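# A short proof of the strong uniform rate for the kernel conditional quantile estimator under left-truncation and strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ould-Saïd, Yahia and Necir [13] gave an almost sure uniform convergence rate for a kernel conditional quantile estimator based on left-truncated, strongly mixing data. We give a short proof whose only quoted estimates are Hoeffding's inequality and the covariance inequality for bounded variables. It rests on one observation: replacing the sizes of the risk sets by their conditional means turns the product-limit weights into the true weights, exactly. We also make explicit two regularity conditions that the original proof uses, and show that the rate fails without either of them.

**Keywords and phrases:** Conditional quantile · Kernel estimator · Lynden-Bell estimator · Strong mixing · Truncated data.

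**Mathematics Subject Classification:** 62G05 · 62G20.

## Contents

1. Introduction
2. Definition of the estimator
3. Assumptions and main results
4. Applications to prediction
5. Proofs

## 1. Introduction

Consider a real covariate $\mathcal X$ and a response $\mathcal Y$ with joint density $f$, and suppose that the marginal density $v(x)=\int f(x,y)\,dy$ is continuous. Write $F$ for the distribution function (df) of $\mathcal Y$, and let $\mathcal T$ be an independent variable with continuous df $G$. Under random left-truncation, a triple is recorded only when $\mathcal Y\ge\mathcal T$, an event of probability $\mu>0$. For $p\in(0,1)$, one wishes to estimate
$$q_p(x)=\inf\{y:F(y|x)\ge p\},\qquad F(y|x)=\frac{F_1(x,y)}{v(x)},\qquad F_1(x,y)=\int_{-\infty}^y f(x,s)\,ds .$$

The product-limit estimators for this model were introduced by Lynden-Bell [10] and studied by Woodroofe [16] and He and Yang [5]. Ould-Saïd and Lemdani [11] used them as weights in kernel regression. Lemdani *et al.* [9] treated the conditional quantile for independent data, and Ould-Saïd *et al.* [13] for strongly mixing data. Later variants cover functional covariates (Helal and Ould-Saïd [6]) and recursive estimators (Benziadi and Bouazza [1]).

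Our purpose is to simplify the proof of Theorem 3.1 of [13], the only proof of that theorem known to us. It controls three kernel sums by the Fuk–Nagaev inequality. It also imports a rate for an estimator of $\mu$ from [12], a uniform rate for the product-limit estimator from the independent-data paper [16], and bias bounds from [9].

None of these results is needed here. The estimator is a ratio, so $\mu$ need not be estimated and the weights matter only up to a common factor. Up to that factor, the estimated and true weights are given by *the same finite product*, evaluated at the sizes of the risk sets and at their conditional means respectively; see (9). One use of Hoeffding's inequality compares them. A single kernel sum remains, and Markov's inequality applied to blocks controls it.

Several ingredients are borrowed. The first identity in (8) is a form of the invariance property of He and Yang [5]. Binomial concentration for risk sets at the top-ranked responses also appears in [17]. For independent data, the probability that a product-limit factor vanishes is studied by Strzalkowska-Kominiak and Stute [15]. Inequalities like Lemma 5.2 are well known and are usually proved by coupling (Bosq [2], Rio [14]). Our proof of it combines Bernstein's blocks with the usual exponential martingale (cf. Freedman [4]); Dedecker and Merlevède [3] also use martingales in place of coupling.

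**Definition 1.1** *For a random sequence, $\alpha(n)$ is the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over all $k$, all events $A$ determined by the terms of index at most $k$, and all events $B$ determined by those of index at least $k+n$. The sequence is strongly mixing if $\alpha(n)\to0$.*

If $U$ and $V$ are bounded variables determined by two such groups of terms, then (Ibragimov [8])
$$|\mathrm{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\,\alpha(n).\tag{1}$$
Hoeffding's inequality [7] states that a sum $U$ of $l$ independent indicators satisfies $\mathbf P(|U-\mathbf EU|>s)\le2e^{-2s^2/l}$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 applies them to prediction. Section 5 contains the proofs, followed by two counterexamples.

## 2. Definition of the estimator

Let $(X_i,Y_i,T_i)$, $i\ge1$, be the recorded triples, and let $\mathbf P$ and $\mathbf E$ refer to their law. Each pair $(X_i,Y_i)$ has density $G(y)f(x,y)/\mu$, so the density $v^*$ of $X_i$ satisfies $v^*\le v/\mu$. The letters $c,C$ denote positive constants that may change from line to line.

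From the first $n$ triples, form
$$C_n(t)=\frac1n\sum_{i=1}^n\mathbf 1_{\{T_i\le t\le Y_i\}},\qquad G_n(y)=\prod_{i\le n:\ T_i>y}\Big(1-\frac1{nC_n(T_i)}\Big).$$
Thus $nC_n(t)$ is the size of the risk set at $t$. Given a kernel $K$, a df $H$ and a bandwidth $h=h_n$, put $K_i(x)=K((x-X_i)/h)$ and $H_i(y)=H((y-Y_i)/h)$, with $H_i(\infty)=1$. The estimators of [9, 13] are
$$F_n(y|x)=\frac{\sum_iK_i(x)H_i(y)/G_n(Y_i)}{\sum_iK_i(x)/G_n(Y_i)},\qquad q_{p,n}(x)=\inf\{y:F_n(y|x)\ge p\},$$
where the sums run over those $i\le n$ with $G_n(Y_i)\ne0$, and $0/0=0$.

## 3. Assumptions and main results

Write $a_L,b_L$ for the endpoints of the support of a df $L$. As in [13], we suppose that $a_G<a_F$, so that $g:=G(a_F)>0$. We fix a compact set $\Omega\subset\mathbb R$ on which $v>0$, and make the following assumptions.

**(K)** $K$ is a bounded probability density, Hölder continuous with exponent $\beta$, and $|u|K(u)\to0$ as $|u|\to\infty$. The df $H$ has a compactly supported density $H'$. Both $K$ and $H'$ have mean zero and finite second moment.

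**(M)** The sequence $(X_i,Y_i)$ is stationary, with $\alpha(n)=O(n^{-\nu})$ for some $\nu>4+1/\beta$. Given this sequence, the $T_i$ are independent, with df's $G(t\wedge Y_i)/G(Y_i)$.

**(D)** $f$ is bounded and of class $\mathcal C^2$. For $i\ne j$, we have $Y_i\ne Y_j$ a.s., and $(X_i,X_j)$ has a density at most $v^*(r)v^*(s)+C$, with $C$ independent of $i,j$.

**(H)** $h\to0$, and $h\ge cn^{-\theta}$ for some $\theta<\dfrac{\nu-4-1/\beta}{\nu+2+1/\beta}$.

**Remark 3.1** These assumptions follow from the numbered assumptions of [13]. For (K), (D) and the first sentence of (M), this is immediate from (K1)–(K3), (D2)–(D4), (M1) and (M3). Since $K$ is not constant, $\beta\le1$. Hence the lower bound in (H2) gives $h\ge cn^{-\theta}$ with
$$\theta<\frac{\nu-3-2/\beta}{\nu+5+1/\beta}<\frac{\nu-4-1/\beta}{\nu+2+1/\beta}.$$

Assumption (M2) says that the truncating variables are iid with df $G$ and independent of the pairs. Applied before truncation, it gives the second sentence of (M): condition on all the original pairs and on the set of recorded indices. Applied literally to the recorded variables, it forces $G(Y_i)=1$ because $T_i\le Y_i$, and that sentence holds again.

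Set
$$\varepsilon_n=\sqrt{\frac{\log n}{nh}},\qquad r_n=\max\{\varepsilon_n,h^2\},\qquad v_h(x)=\int K(u)v(x-hu)\,du,\qquad\Delta_n=\sup_\Omega|v_h-v|.$$
By (H), $r_n\to0$. Lemma 5.1 shows that $\Delta_n\to0$, and that $\Delta_n=O(h^2)$ if $v$ is bounded and of class $\mathcal C^2$.

**Proposition 3.1** *Assume (K), (M), (D) and (H), and let $a_F<a<b<b_F$. Then*
$$\sup_{x\in\Omega}\sup_{a\le y\le b}|F_n(y|x)-F(y|x)|=O(r_n+\Delta_n)\qquad\mathbf P\text{-a.s.}$$

**Theorem 3.1** *Assume (K), (M), (D) and (H), and fix $p\in(0,1)$.*

*(i) Suppose that for each $\epsilon>0$ there is $\epsilon'>0$ such that every $\eta:\Omega\to\mathbb R$ satisfies*
$$\sup_\Omega|\eta-q_p|\ge\epsilon\ \Longrightarrow\ \sup_{x\in\Omega}|F(\eta(x)|x)-F(q_p(x)|x)|\ge\epsilon'.\tag{2}$$
*Then $\sup_\Omega|q_{p,n}-q_p|\to0$ almost surely.*

*(ii) Suppose that $f(x,q_p(x))>0$ for all $x\in\Omega$. Then $\sup_\Omega|q_{p,n}-q_p|=O(r_n+\Delta_n)$ almost surely. In particular, if $v$ is bounded and of class $\mathcal C^2$,*
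$$\sup_{x\in\Omega}|q_{p,n}(x)-q_p(x)|=O\Big(\max\Big\{\sqrt{\frac{\log n}{nh}},\,h^2\Big\}\Big)\qquad\mathbf P\text{-a.s.}$$

**Remark 3.2** Condition (2) is condition (11) of [13]. The two regularity conditions in (ii) are missing from the statement in [13], but its proof relies on both. The last step divides by the conditional density, as the authors point out, and their Lemma 5.6 obtains $\Delta_n=O(h^2)$ by bounding $v''$. Remarks 5.1 and 5.2 show that the rate is false if either condition is simply dropped. When $b_F<\infty$, the condition on $v=F_1(\cdot,b_F)$ already follows from (D).

## 4. Applications to prediction

The estimated conditional median at a new covariate value serves as a predictor of the response. Theorem 3.1 immediately gives the corollary of [13], for new values lying in $\Omega$.

**Corollary 4.1** *Under the assumptions of Theorem 3.1(i) with $p=1/2$,*
$$|q_{1/2,n}(X_{n+1})-q_{1/2}(X_{n+1})|\,\mathbf 1_{\{X_{n+1}\in\Omega\}}\to0\qquad\mathbf P\text{-a.s.}$$

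## 5. Proofs

We study a single kernel sum, built with the true weights:
$$S_n(x,y)=\frac\mu{nh}\sum_{i=1}^n\frac{K_i(x)H_i(y)}{G(Y_i)},\qquad x\in\Omega,\quad y\in[a,b]\cup\{\infty\}.$$
The value $y=\infty$ accounts for the denominator of $F_n$.

**Lemma 5.1** *We have $\mathbf ES_n(x,y)=F_1(x,y)+O(h^2)$ uniformly on $\Omega\times[a,b]$, and $\mathbf ES_n(x,\infty)=v_h(x)$. Moreover $\Delta_n\to0$, and $\Delta_n=O(h^2)$ if $v$ is bounded and of class $\mathcal C^2$.*

**Proof.** The weight $\mu/G$ cancels the factor $G/\mu$ in the density of $(X_i,Y_i)$. By Fubini's theorem,
$$\mathbf ES_n(x,y)=\iint K(u)H'(s)\,F_1(x-hu,y-hs)\,du\,ds,\tag{3}$$
which equals $v_h(x)$ at $y=\infty$. The function $F_1(x,y)=\int_{a_F}^yf(x,s)\,ds$ is of class $\mathcal C^2$ and is bounded on $\mathbb R\times(-\infty,b+1]$. Its first-order Taylor remainder at points of $\Omega\times[a,b]$ is therefore $O(z^2+z'^2)$, uniformly over increments $(z,z')\in\mathbb R\times[-1,1]$. The linear terms integrate to zero in (3), leaving $O(h^2)$. The same argument applies to $v$ when it is bounded and of class $\mathcal C^2$.

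In general, splitting the integral at $|hu|=\tau$ gives Bochner's bound
$$\Delta_n\le\sup_{x\in\Omega,\,|z|\le\tau}|v(x-z)-v(x)|+\frac1\tau\sup_{|u|>\tau/h}|u|K(u)+\sup_\Omega v\int_{|u|>\tau/h}K(u)\,du .$$
Let $h\to0$, and then $\tau\to0$. ∎

**Lemma 5.2** *Let $Z_i$ be a centered function of $(X_i,Y_i)$ with $|Z_i|\le1$. Suppose that, for every $l$, each sum of $l$ consecutive $Z_i$ has variance at most $l\sigma^2$. Then, for integers $1\le m\le n$ and $t>0$,*
$$\mathbf P\Big(\Big|\sum_{i=1}^nZ_i\Big|>\frac{n\sigma^2}m+2m(t+1)\Big)\le4e^{-t}+44\,\frac nm\,\alpha(m).$$

**Proof.** Cut $\{1,\dots,n\}$ into $\lceil n/m\rceil$ consecutive blocks of length $m$, the last possibly shorter. Let $B_j$ be the sum over block $j$, divided by $m$. Then $|B_j|\le1$ and $\sum_j\mathbf EB_j^2\le n\sigma^2/m^2$.

Let $\phi_j$ be the conditional mean of $e^{B_j}$ given the pairs in blocks $1,\dots,j-2$, and put $D_j=\phi_j-\mathbf E\phi_j$. The bound $e^z\le1+z+z^2$ for $|z|\le1$ and inequality (1) give
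$$\log\phi_j\le\phi_j-1\le\mathbf EB_j^2+|D_j|,\qquad\mathbf E|D_j|=\mathrm{Cov}(\operatorname{sign}D_j,\,e^{B_j})\le4e\,\alpha(m).$$
Let $J$ consist of all the odd, or all the even, block indices. By successive conditioning, $L=\prod_{j\in J}(e^{B_j}/\phi_j)$ has mean one. Moreover
$$\sum_{j\in J}B_j\le\log L+\sum_{j\in J}|D_j|+\sum_{j\in J}\mathbf EB_j^2 .$$
By Markov's inequality, the first two terms on the right are at most $t$ and $1$, outside an event of probability at most $e^{-t}+4e|J|\alpha(m)$. Add the two parities, multiply by $m$, and repeat with $-Z_i$. ∎

**Lemma 5.3** *Almost surely, $S_n-\mathbf ES_n=O(\varepsilon_n)$ uniformly on $\Omega\times([a,b]\cup\{\infty\})$.*

**Proof.** Fix $(x,y)$. Let $Z_i$ be the centered version of $gK_i(x)H_i(y)/(\|K\|_\infty G(Y_i))$, a variable lying between $0$ and $K_i(x)/\|K\|_\infty$. We have $\mathbf EK_i(x)\le hv_h(x)/\mu\le Ch$, so $\mathrm{Var}\,Z_i\le Ch$. For $i\ne j$, (D) gives $\mathbf E[K_i(x)K_j(x)]\le Ch^2$. Together with (1), this yields
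$$|\mathrm{Cov}(Z_i,Z_j)|\le C\min\{h^2,\alpha(|i-j|)\}\le Ch\,\alpha(|i-j|)^{1/2}.$$
Since $\nu>2$, Lemma 5.2 applies with $\sigma^2=Ch$. Take $m=\lceil1/\varepsilon_n\rceil$ and $t=\nu\log n$. As $\log n=nh\varepsilon_n^2$, we obtain, for large $n$ and uniformly in $(x,y)$,
$$\mathbf P\big(|S_n(x,y)-\mathbf ES_n(x,y)|>C\varepsilon_n\big)\le4n^{-\nu}+Cn\varepsilon_n^{\nu+1}\le Cn\varepsilon_n^{\nu+1}.\tag{4}$$

Moving $x$ by at most $\delta=h(h\varepsilon_n)^{1/\beta}$ changes $S_n$, and hence $\mathbf ES_n$, by at most $Ch^{-1}(\delta/h)^\beta=C\varepsilon_n$. In the variable $y$, the function $S_n$ is nondecreasing, while $\mathbf ES_n$ is $\|f\|_\infty$-Lipschitz by (3). So it suffices to take $x$ in a $\delta$-net of $\Omega$, and $y$ in an $\varepsilon_n$-net of $[a,b]$ together with $a$, $b$ and $\infty$.

This leaves $O(1/(\delta\varepsilon_n))$ points. Summing (4) over them gives at most
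$$Cn\,h^{-1-1/\beta}\varepsilon_n^{\nu-1/\beta}\le C(\log n)^\nu\,n^{-1-\kappa/2},\qquad\kappa=\nu-4-\tfrac1\beta-\theta\big(\nu+2+\tfrac1\beta\big).$$
By (H), $\kappa>0$, and the Borel–Cantelli lemma applies. ∎

We now compare the weights. Rank the first $n$ responses as $Y_{(1)}>\dots>Y_{(n)}$.

**Lemma 5.4** *Almost surely, for all large $n$, every $G_n(Y_{(k)})$ is positive and, with $\lambda_n=G_n(Y_{(n)})/G(Y_{(n)})$,*
$$\Big|\frac{\lambda_n}{G_n(Y_{(k)})}-\frac1{G(Y_{(k)})}\Big|\le C\sqrt{\frac{\log n}k},\qquad1\le k\le n.\tag{5}$$

**Proof.** *Positivity.* Let $M_i=\max(\{a_F\}\cup\{Y_j:j<i,\ T_j\le a_F\})$. Condition on all the pairs and on $T_1,\dots,T_{i-1}$. The event $T_i>M_i$ then has probability $(G(Y_i)-G(M_i))_+/G(Y_i)$. The mean of
$$G(M_{i+1})-G(M_i)=\mathbf 1_{\{T_i\le a_F\}}\,(G(Y_i)-G(M_i))_+$$
is $g$ times this probability. By telescoping,
$$\sum_i\mathbf P(T_i>M_i)\le1/g,\tag{6}$$
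so a.s. $T_i\le M_i$ for all but finitely many $i$.

Also $M_i\uparrow b_F$. Indeed, by ergodicity, each $t<b_F$ is exceeded by infinitely many $Y_j$; and, given the pairs, the events $T_j\le a_F$ are independent with probabilities at least $g$. Since every $T_i<b_F$, it follows that $\max_{i\le n}T_i\le M_n$ for large $n$. The risk set at any $T_i>a_F$ then contains both observation $i$ and the different observation attaining $M_n$. Hence $G_n(Y_{(k)})\ge G_n(a_F)>0$.

*Comparison.* Given the pairs, $R_l:=nC_n(Y_{(l)})$ is a sum of $l$ independent indicators, with mean
$$\rho_l=\sum_{j\le l}\frac{G(Y_{(l)})}{G(Y_{(j)})}\ge gl .$$
By Hoeffding's inequality,
$$|R_l-\rho_l|\le\sqrt{2l\log n}\qquad\text{for all }l\le n,\tag{7}$$
except with probability at most $2n^{-3}$. Thus (7) holds a.s. for all large $n$.

The key identities are, for $2\le l\le n$,
$$\frac{G_n(Y_{(l)})}{G_n(Y_{(l-1)})}=\frac{R_l-1}{R_{l-1}},\qquad\frac{G(Y_{(l)})}{G(Y_{(l-1)})}=\frac{\rho_l-1}{\rho_{l-1}}.\tag{8}$$
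The second follows from the formula for $\rho_l$. For the first, list the a.s. distinct $T_i$ in $(Y_{(l)},Y_{(l-1)}]$ in decreasing order. Their risk sets have sizes $R_{l-1},R_{l-1}-1,\dots,R_l$, so their factors in $G_n$ telescope. (If the list is empty, then $R_l=R_{l-1}+1$.) Multiplying (8) over $l>k$ gives
$$\frac{G_n(Y_{(n)})}{G_n(Y_{(k)})}=\frac{R_n}{R_k}\prod_{l=k+1}^n\Big(1-\frac1{R_l}\Big),\qquad\frac{G(Y_{(n)})}{G(Y_{(k)})}=\frac{\rho_n}{\rho_k}\prod_{l=k+1}^n\Big(1-\frac1{\rho_l}\Big).\tag{9}$$

Both numbers in (9) lie in $(0,1]$, and the left side of (5) is at most $1/g$ times their distance. This proves (5) when $k<8g^{-2}\log n$.

For larger $k$, (7) gives $R_l,\rho_l\ge gl/2\ge2$ for all $l\ge k$. On $[gl/2,\infty)$, the derivatives of $\log z$ and $\log(1-1/z)$ are at most $C/l$ and $C/l^2$. By (7), the logarithms of the two numbers therefore differ by at most
$$C\sqrt{\log n}\,\Big(n^{-1/2}+k^{-1/2}+\sum_{l>k}l^{-3/2}\Big)\le C\sqrt{\frac{\log n}k}.$$
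Numbers in $(0,1]$ are no farther apart than their logarithms, so (5) follows. ∎

**Proof of Proposition 3.1.** Define $\widehat S_n$ like $S_n$, with $\lambda_n/G_n(Y_i)$ in place of $1/G(Y_i)$. For large $n$, we have $F_n(y|x)=\widehat S_n(x,y)/\widehat S_n(x,\infty)$. Apply (5), separating the ranks $k\le nh$ from the others:
$$|\widehat S_n(x,y)-S_n(x,y)|\le\frac{C\sqrt{\log n}}{nh}\Big(\sum_{k\le nh}\frac{\|K\|_\infty}{\sqrt k}+\frac1{\sqrt{nh}}\sum_{i=1}^nK_i(x)\Big)\le C\varepsilon_n\big(1+S_n(x,\infty)\big).$$
Lemmas 5.1 and 5.3 now give, a.s. and uniformly on $\Omega\times[a,b]$,
$$F_n(y|x)=\frac{F_1(x,y)+O(r_n)}{v_h(x)+O(r_n)}.\tag{10}$$
The result follows, since $|v_h-v|\le\Delta_n\to0$ on $\Omega$ and $\min_\Omega v>0$. ∎

**Proof of Theorem 3.1.** The function $F(y|x)$ is continuous on $\Omega\times\mathbb R$. By Dini's theorem, we may choose $a_F<a<b<b_F$ with
$$\max_{x\in\Omega}F(a|x)<p<\min_{x\in\Omega}F(b|x).$$
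By Proposition 3.1, a.s. for large $n$, we have $F_n(a|x)<p<F_n(b|x)$ throughout $\Omega$. Hence $q_{p,n}(x)\in[a,b]$ and, by continuity, $F_n(q_{p,n}(x)|x)=p=F(q_p(x)|x)$. The proposition then gives
$$\sup_{x\in\Omega}|F(q_{p,n}(x)|x)-F(q_p(x)|x)|=O(r_n+\Delta_n).\tag{11}$$
With (2), this proves (i).

In case (ii), $q_p(x)$ is the only solution of $F(y|x)=p$, so the graph of $q_p$ is a compact subset of $\Omega\times[a,b]$. The continuous function $f/v$ is positive on it. Hence there are $c,\tau>0$ such that $f(x,y)/v(x)\ge c$ whenever $x\in\Omega$ and $|y-q_p(x)|\le\tau$. Consequently
$$|F(y|x)-p|\ge c\min\{|y-q_p(x)|,\tau\}\qquad(x\in\Omega,\ y\in\mathbb R),$$
and (ii) follows from (11) and Lemma 5.1. ∎

The two examples below justify Remark 3.2 and play no part in the proof. Both use iid data, $\Omega=\{0\}$, $p=1/2$, smooth kernels and $h=n^{-1/5}$, so that $r_n=o(h)$. Both satisfy (2) and all the assumptions printed in [13], with $\beta=1$ and $\nu=10$.

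**Remark 5.1** (Positivity of the density cannot be dropped.) Let $\mathcal T$ be uniform on $[0,1]$, and let $\mathcal X,\mathcal Y$ be independent with smooth compactly supported densities and $v(0)>0$. Take the density of $\mathcal Y$ supported on $[2,4]$, symmetric about $3$, and equal to $(y-3)^2$ near $3$. Then all weights equal one and $q_{1/2}(0)=3$.

The bounded iid variables $K_i(0)(H_i(3+h)-\frac12)$ have mean $O(h^4)$ and variance of exact order $h$. Since $nh^4=o(\sqrt{nh})$, Lindeberg's theorem shows that their sum is negative with probability tending to $1/2$. Thus $\mathbf P(q_{1/2,n}(0)>3+h)\to1/2$, and the rate $O(r_n)$ fails.

**Remark 5.2** (A Lipschitz $v$ is not enough.) Take $G(y)=y/(1+y)$ for $y\ge0$, and choose smooth nonnegative functions as follows:

- $\varphi$ is supported in $[-\frac14,\frac14]$, with $\varphi(0)>0$;
- $\chi\not\equiv0$ is supported in $[1,2]$;
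- $\psi$ is positive exactly on $(1,\infty)$, and equals $y^{-2}$ for $y\ge2$.

Let $f$ be proportional to
$$\varphi(x)\Big[\psi(y)+c\,\big(1+\tfrac1y\big)\,|x|\,\chi'\big(|x|^{1/2}y\big)\Big].$$
The second term in brackets, taken as zero for $y\le0$, is smooth because it vanishes near $x=0$ when $y$ stays bounded. For $|x|\le\frac14$, it is supported in $y\ge2$ and is $O(cy^{-2})$. So $f$ is a bounded smooth density when $c$ is small, and $f(0,\cdot)>0$ on $(1,\infty)$.

Integrating in $y$ shows that $v^*$ is proportional to $\varphi$, while $v(x)$ is proportional to $\varphi(x)(1+c'|x|)$ for some $c'>0$. Hence $v_h(0)-v(0)$ has exact order $h$. By (10), so does $q_{1/2,n}(0)-q_{1/2}(0)$, and the rate $O(r_n)$ fails again.
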